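# Closed forms and nearly isometric pseudo-splines for interpolation and smoothing on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** For integers $m\ge2$, Wahba expressed the interpolating and smoothing splines for the thin plate energy $J_m$ on the two-dimensional sphere through the series
$$k_m(z)=\sum_{\nu=1}^\infty\frac{2\nu+1}{\nu^m(\nu+1)^m}P_\nu(z),$$
and gave elementary pseudo-splines for an equivalent energy. We write $k_m$ as an explicit combination of $m+1$ iterated integrals. We prove that it is never elementary, and that it can be built from elementary functions and classical polylogarithms, with arbitrary composition allowed, if and only if $m\le4$. The same threshold holds on every sphere of even dimension.

On the two-dimensional sphere we then construct kernels $A(z)\log(1-z)+B(z)$, with $A$ and $B$ polynomials of degree at most $N$. For fixed $m$, their energy agrees with $J_m$ up to a relative error of order $N^{2m-2}(\sqrt2-1)^{4N}$, and no kernel of this form achieves a smaller order. The resulting pseudo-splines approach the thin plate splines at least at this rate, relative to the energy seminorm and uniformly in the data sites and the smoothing parameter.

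**Key words.** splines on the sphere, pseudo-splines, polylogarithms, integration in finite terms

## 1. Introduction

Suppose that a geophysical field has been observed at distinct points $P_1,\dots,P_n$ of the unit sphere $S$, with results $z_1,\dots,z_n$, and that a smooth map of the field is wanted. Fitting a spline calls for many evaluations of one kernel. We ask how simple a formula that kernel can have, and how much is lost when it is replaced by an elementary one.

Put $\mu_\nu=\nu(\nu+1)$, and let $u_{\nu k}$ be the coefficients of $u$ in the orthonormal spherical harmonics. For an integer $m\ge2$, the space $\mathcal H_m(S)$ consists of the square integrable $u$ for which
$$J_m(u)=\sum_{\nu\ge1}\sum_{|k|\le\nu}\mu_\nu^m u_{\nu k}^2<\infty .$$
The two spline problems in this space are

A) minimize $J_m(u)$ subject to $u(P_i)=z_i$, $i=1,\dots,n$;

B) minimize $n^{-1}\sum_i(u(P_i)-z_i)^2+\lambda J_m(u)$, where $\lambda>0$.

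By Wahba [19, Thm. 1], the solution is
$$u=c_0+\sum_{i=1}^n c_iK(\cdot,P_i),\qquad u(P_j)+n\lambda c_j=z_j\ \ (1\le j\le n),\qquad \sum_{i=1}^nc_i=0, \tag{1.1}$$
with $\lambda=0$ for A). Here $K(P,P')=k_m(z)/4\pi$, and $z$ is the cosine of the angle between $P$ and $P'$.

Finding no convenient sum for $k_m$, Wahba replaced $J_m$ by a functional $Q_m$ which has an elementary kernel and satisfies $\alpha J_m\le Q_m\le\beta J_m$ [19, Thm. 2]. The two functionals are not close. The quotient $Q_m/J_m$ equals $3(2m)!/2^{m+1}$ on harmonics of degree one and tends to $1$ as the degree grows. Thus $\beta/\alpha$ is at least $9$ for $m=2$, and at least $135$ for $m=3$.

Formulas for $k_2$ and $k_3$ in terms of the polylogarithms $\operatorname{Li}_j(x)=\sum_{i\ge1}x^i/i^j$ have since been found; see Wendelberger [20] and Gustavsson [11]. Engliš and Peetre [9] met hyperlogarithms in the corresponding problem on the hyperbolic disc, and also treated the sphere. Beatson and zu Castell [4] gave a recurrence in $m$ for spheres of any dimension and worked out many cases. Gustavsson thought it unlikely that polylogarithms suffice for $m\ge4$. For the related derivatives of $P_\nu$ with respect to $\nu$ at $\nu=0$, Szmytkowski [18] reached order three. Laurenzi [13] reached order four and doubted that one could go further. We know of no earlier proof that such formulas must stop.

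Among elementary kernels, the closest to ours are the restricted surface splines $(1-z)^j\log(1-z)$. Baxter and Hubbert [3] computed their Legendre coefficients, and Hangelbroek [12] expanded polyharmonic kernels asymptotically in them. Our question is how well a combination of given length can match all the coefficients of $k_m$ at once, in relative error.

In §2 we sum $k_m$ for every $m$, using known tools. The main results come afterwards. In §3 we show that classical polylogarithms suffice exactly for $m\le4$, so that Gustavsson's expectation is correct except at $m=4$. In §4 we replace the ratio $\beta/\alpha$ above by $1+O(N^{2m-2}(\sqrt2-1)^{4N})$, using one logarithm and two polynomials of degree $N$, and prove that this order is optimal for such kernels.

## 2. Iterated integrals and the solution to problems A) and B)

Throughout,
$$x=\frac{1+z}2,\qquad W=\frac{1-z}2,\qquad \hat f(\nu)=\frac12\int_{-1}^1fP_\nu\,dz,\qquad \pi_j(t)=\prod_{i=1}^j\Big(1-\frac t{\mu_i}\Big).$$
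Thus $\hat k_m(0)=0$ and $\hat k_m(\nu)=\mu_\nu^{-m}$ for $\nu\ge1$. These conditions also define $k_1$ in $\mathcal L_2$. Let $\Lambda_0=1$ and
$$\Lambda_j(x)=\int_0^x\frac{\Lambda_{j-1}(y)}{1-y}\,dy\quad(j\text{ odd}),\qquad \Lambda_j(x)=\int_0^x\frac{\Lambda_{j-1}(y)}{y}\,dy\quad(j\text{ even}). \tag{2.1}$$
These are harmonic polylogarithms [14], beginning with $\Lambda_1=-\log W$ and $\Lambda_2=\operatorname{Li}_2(x)$. We use a hypergeometric generating function for them, a familiar device for such periodic families [7].

The $\Lambda_j$ have nonnegative Taylor coefficients. By induction, $\Lambda_{2j}\le\zeta(2)^j$ and $\Lambda_{2j+1}\le\zeta(2)^j\Lambda_1$ on $[0,1)$. For $|s|<1/2$ the series
$$F_e=\sum_{j\ge0}(-1)^js^{2j}\Lambda_{2j},\qquad F_o=\sum_{j\ge0}(-1)^js^{2j+1}\Lambda_{2j+1}$$
therefore converge in $\mathcal L_2(0,1)$ and locally uniformly in $|x|<1$. They satisfy $F_e'=-sF_o/x$ and $F_o'=sF_e/(1-x)$. Hence $F=F_e-F_o$ satisfies
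$$(x(1-x)F')'=-tF,\qquad F(0)=1,\qquad t=s(s+1). \tag{2.2}$$

Solving (2.2) by power series gives $F={}_2F_1(-s,s+1;1;x)$ and $xF'=-t\sum_{i\ge1}\pi_{i-1}(t)x^i$. Since $1-t/\mu_i=(1-s/i)(1+s/(i+1))$, Abel's theorem gives
$$\lim_{x\to1}x(1-x)F'=-t\pi_\infty(t)=-\frac{\sin\pi s}{\pi}.$$
Multiply (2.2) by $P_\nu(2x-1)$ and integrate twice by parts. This yields $(\mu_\nu-t)\hat F(\nu)=-\pi^{-1}\sin\pi s$. So $G=-\pi F/\sin\pi s$ has $\hat G(\nu)=1/(\mu_\nu-t)$ for all $\nu\ge0$. Comparing Legendre coefficients, we find
$$k_m=\operatorname*{Res}_{t=0}\frac{G}{t^{m}}=-\operatorname*{Res}_{s=0}\frac{\pi(1+2s)F}{s^m(1+s)^m\sin\pi s}. \tag{2.3}$$
Reading off the residue proves the following.

**THEOREM 1.** *For every integer $m\ge1$ and $-1\le z<1$,*
$$k_m(z)=-\sum_{j=0}^m(-1)^{j(j+1)/2}a_{m,m-j}\,\Lambda_j(x),\qquad\text{where}\quad \sum_{i\ge0}a_{m,i}s^i=\frac{1+2s}{(1+s)^m}\,\frac{\pi s}{\sin\pi s}. \tag{2.4}$$
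*For $m\ge2$, problems* A) *and* B) *are solved by* (1.1) *with this kernel, extended to $z=1$ by continuity.*

Writing $\zeta_j=\zeta(j)$, the first cases are
$$\begin{aligned}
k_2&=1-\zeta_2+\Lambda_2,\\
k_3&=\zeta_2-2+\zeta_2\Lambda_1-\Lambda_2-\Lambda_3,\\
k_4&=5-2\zeta_2-\tfrac74\zeta_4-2\zeta_2\Lambda_1+(2+\zeta_2)\Lambda_2+2\Lambda_3-\Lambda_4 .
\end{aligned}$$
For $0<x<1$ we have
$$\Lambda_3=2\operatorname{Li}_3(W)-\operatorname{Li}_2(W)\log W-\zeta_2\log W-2\zeta_3,\qquad \Lambda_4=\tfrac12\operatorname{Li}_2(x)^2-2S_{2,2}(x). \tag{2.5}$$
Here Nielsen's function $S_{2,2}$ is the power series without constant term which satisfies $(x\,d/dx)^2S_{2,2}=\Lambda_1^2/2$. Both identities follow by differentiation, the first with Euler's relation $\operatorname{Li}_2(x)+\operatorname{Li}_2(W)=\zeta_2-\log x\log W$. It is known [8, Prop. 5] that
$$\begin{aligned}S_{2,2}(x)={}&\operatorname{Li}_4(x)-\operatorname{Li}_4(W)+\operatorname{Li}_4(-x/W)-\operatorname{Li}_3(x)\log W\\&+\tfrac1{24}\log^4W-\tfrac16\log x\log^3W+\tfrac12\zeta_2\log^2W+\zeta_3\log W+\zeta_4 .\end{aligned} \tag{2.6}$$
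Thus for $m\le4$ the kernel $k_m$ involves only classical polylogarithms of order at most $m$.

## 3. When the classical polylogarithms suffice

We first say what counts as a formula. A *tower of order* $p\ge1$ is a finite chain $\mathbb C(x)=\mathbb F_0\subset\mathbb F_1\subset\dots\subset\mathbb F$ of fields of meromorphic functions on a disc. Each field arises from its predecessor by adjoining one of the following, where $u$ is a nonconstant element of the predecessor:

(i) an algebraic element;

(ii) $e^u$;

(iii) functions $\ell,y_1,\dots,y_p$ with $\ell'=u'/u$, $y_1'=u'/(1-u)$ and $y_j'=y_{j-1}u'/u$ for $j\ge2$.

Step (iii) allows any branches of $\log u,\operatorname{Li}_1(u),\dots,\operatorname{Li}_p(u)$. A function is *polylogarithmic of order* $p$ if, on some disc, a branch of it lies in such a tower. This covers every finite expression in algebraic functions, exponentials, logarithms and $\operatorname{Li}_2,\dots,\operatorname{Li}_p$, however they are nested. Order $1$ means elementary.

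We study a tower through its derivations, in the manner of Ax [2] and Rosenlicht [15]; see also [6]. The obstruction will be a double commutator. For algebraic arguments, obstructions of this kind are familiar from Wojtkowiak [21] and from Goncharov's cobracket criterion [10].

The top field $\mathbb F$ is closed under $D=d/dx$. Let $\mathcal D$ be the finite-dimensional $\mathbb F$-space of derivations of $\mathbb F$ which vanish on $\mathbb C(x)$. It is stable under $X\mapsto[D,X]$. Let $\mathfrak g$ be the complex Lie algebra of those $X\in\mathcal D$ which commute with $D$. We shall prove:

(a) *$\mathfrak g$ spans $\mathcal D$ over $\mathbb F$.*

(b) *In $\mathfrak g$, every bracket of more than $p$ elements vanishes, and any two commutators commute.*

For nonconstant $u$ put $D_u=(Du)^{-1}D$ and $X_u=X-(Xu)D_u$. Then $X_u$ is the only derivation which annihilates $u$ and is congruent to $X$ modulo $\mathbb FD$. This uniqueness gives
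$$[D_u,X_u]=(Du)^{-1}[D,X]_u\quad(X\in\mathcal D),\qquad [X_u,Y_u]=[X,Y]_u\quad(X,Y\in\mathfrak g). \tag{3.1}$$

Attach to a step (ii) the vector $y=(e^u)$, and to a step (iii) the vector $y=(1,\ell,y_1,\dots,y_p)^T$. In either case $D_uy=\Theta y$ for a matrix $\Theta$ over $\mathbb C(u)$, and this system has a fundamental matrix $\Phi$ over $\mathbb F$. In case (ii), $\Phi=e^u$. In case (iii), the first two columns of $\Phi$ are $y$ and $(0,1,0,\dots,0)^T$. For each $1\le i\le p$ there is one further column, with $\ell^{j-i}/(j-i)!$ in the place of $y_j$ for $j\ge i$, and zeros elsewhere.

*Proof of* (a). Put $\psi(X)=\Phi^{-1}X_uy$. Since $X_u\Theta=0$, (3.1) gives
$$D\psi(X)=(Du)\,\Phi^{-1}[D_u,X_u]y=\psi([D,X]).$$
The components of the vectors $\psi$, taken over all steps (ii) and (iii), are $\mathbb F$-linear forms on $\mathcal D$. Suppose they all vanish at $X$. If $X$ annihilates one field of the tower, then it annihilates the next. This is automatic in case (i), and otherwise $Xy=X_uy=0$. Hence $X=0$.

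We may therefore choose among these forms a basis $\psi_i$ of the dual of $\mathcal D$. The dual basis $X_j$ satisfies $\psi_i([D,X_j])=D\delta_{ij}=0$, so it lies in $\mathfrak g$. ∎

*Proof of* (b). For $X\in\mathfrak g$, the derivation $X_u$ commutes with $D_u$. Hence $X_uy=\Phi c$ with a constant vector $c$. In case (ii) it follows that every commutator of such derivations annihilates $e^u$.

In case (iii) the first entry of $c$ is zero. Thus $X_u\ell$ is constant, and $X_uy_j$ is a polynomial of degree less than $p$ in $\mathbb C[\ell]$. A product of more than $p$ such derivations therefore annihilates $y$. Also, a commutator annihilates $\mathbb C[\ell]$ and maps each $y_j$ into it, so a product of two commutators annihilates $y$.

By (3.1), each bracket $Z$ named in (b) has $Z_uy=0$ at every step (ii) or (iii). As in the proof of (a), $Z=0$. ∎

Now suppose that $k_m$ lies in a tower of order $p$. After shrinking the disc and adding a step, we may assume $\log x\in\mathbb F$. By (2.2) and (2.3), $(x(1-x)k_j')'=-k_{j-1}$ for $j\ge2$, so $k_1,\dots,k_m\in\mathbb F$. The relations (2.4) are triangular with diagonal entries $\pm1$. Hence $\Lambda_1,\dots,\Lambda_m\in\mathbb F$.

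The functions $\log x$ and $\Lambda_1$ are algebraically independent over $\mathbb C(x)$, because continuation around $0$ and $1$ shifts them independently by multiples of $2\pi i$. So $X\mapsto(X\log x,X\Lambda_1)$ maps $\mathcal D$ onto $\mathbb F^2$. On $\mathfrak g$ its values are constant, since both functions have rational derivatives. By (a), there are $X,Y\in\mathfrak g$ with
$$X\log x=1,\quad X\Lambda_1=0,\qquad Y\log x=0,\quad Y\Lambda_1=1 .$$

Put $\ell_i=\Lambda_1$ for odd $i$ and $\ell_i=\log x$ for even $i$. The vector $(\Lambda_0,\dots,\Lambda_m)$ solves the system $f_0'=0$, $f_i'=f_{i-1}\ell_i'$, and $\mathfrak g$ maps solutions in $\mathbb F^{m+1}$ to solutions.

If the entries of a solution before $f_{i-1}$ vanish, then $f_{i-1}$ is a constant $c$ and $f_i=c\ell_i+\text{const}$. Applying $X_i\in\mathfrak g$ then gives a solution whose entries before the $i$th vanish and whose $i$th entry is $cX_i\ell_i$. By induction,
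$$X_j\cdots X_1\Lambda_j=\prod_{i=1}^jX_i\ell_i\qquad(j\le m,\ X_1,\dots,X_j\in\mathfrak g).$$
So a word of length $j$ in $X$ and $Y$ sends $\Lambda_j$ to $1$ if it alternates and ends in $Y$, and to $0$ otherwise.

Take
$$Z_2=[X,Y],\qquad Z_3=[Z_2,Y]=XYY-2YXY+YYX,\qquad Z_4=[X,Z_3],\qquad Z_5=[Z_2,Z_3].$$
Counting alternating words gives, for those indices which do not exceed $m$,
$$Z_2\Lambda_2=1,\qquad Z_3\Lambda_3=-2,\qquad Z_4\Lambda_4=-2,\qquad Z_5\Lambda_5=4 .$$
If $2\le m\le4$, then $Z_m\ne0$, and (b) forces $p\ge m$. If $m\ge5$, then the commutators $Z_2$ and $Z_3$ do not commute, which contradicts (b). Together with (2.4)–(2.6), this proves our second result.

**THEOREM 2.** *For $m=2,3,4$, the kernel $k_m$ is polylogarithmic of order $m$ and of no smaller order. For integers $m\ge5$ it is not polylogarithmic of any order. In particular, $k_m$ is not elementary for any integer $m\ge2$.*

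The proof applies equally to $\Lambda_m$, which is a nonzero multiple of $\partial_s^mP_s(-z)$ at $s=0$. This confirms the doubt expressed in [13], for formulas of the kind defined above.

The argument also extends to the $d$-dimensional sphere, $d\ge2$. Let $k_{d,m}$ be the kernel, off the diagonal, of $(-\Delta)^{-m}$ on functions of mean zero, with surface measure normalized to one. Thus $k_{2,m}=k_m$. The kernel of $(-\Delta-t)^{-1}$ is known (see [17]) to be
$$G_d=\frac{\Gamma(-s)\Gamma(s+d-1)}{\Gamma(d)}F_d,\qquad F_d={}_2F_1(-s,s+d-1;d/2;x),\qquad t=s(s+d-1).$$
As before, $k_{d,m}=\operatorname{Res}_{t=0}t^{-m}G_d$. The contiguous relations give
$$F_{d+2}=\frac d{s+d}\Big(F_d-\frac{(1-2x)F_d'}{2(s+d-1)}\Big). \tag{3.2}$$

For odd $d$, start from $F_3=\sin((s+1)\phi)/((s+1)\sin\phi)$, where $\cos\phi=1-2x$. By (3.2), all Taylor coefficients of $F_d$ in $s$ are elementary.

For even $d$, start from $F_2=F$. Since $\Lambda_j'$ is a rational multiple of $\Lambda_{j-1}$, (3.2) shows that the coefficient of $s^j$ in $F_d$ is $\pm\Lambda_j$ plus a $\mathbb C(x)$-combination of $\Lambda_0,\dots,\Lambda_{j-1}$. Hence $k_{d,m}$ is a nonzero constant times $\Lambda_m$ plus a $\mathbb C(x)$-combination of the earlier $\Lambda_j$. Moreover $\Delta k_{d,j}=-k_{d,j-1}$ for $j\ge2$, and on zonal functions $\Delta$ has polynomial coefficients in $x$. So a tower contains $k_{d,m}$ exactly when it contains $\Lambda_1,\dots,\Lambda_m$. We conclude:

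**THEOREM 3.** *Let $d\ge2$ and $m\ge1$ be integers. For odd $d$, the kernel $k_{d,m}$ is elementary. For even $d$, it is polylogarithmic of order $p$ if and only if $m\le\min(p,4)$.*

## 4. Pseudo-splines with nearly the thin plate energy

We return to $S$ and fix $m\ge2$. By Theorem 2, an elementary kernel can only approximate $k_m$. For $N\ge1$, let $\mathcal E_N$ be the space of functions
$$r=A(W)\log W+B(W),\qquad \hat r(0)=0,$$
where $A$ and $B$ are real polynomials of degree at most $N$. Put
$$\varepsilon(r)=\sup_{\nu\ge1}|1-\mu_\nu^m\hat r(\nu)|,\qquad \varepsilon_{m,N}=\inf_{r\in\mathcal E_N}\varepsilon(r).$$
If $\varepsilon=\varepsilon(r)<1$, the Legendre series of $r$ converges uniformly. By the addition formula, $R=r/4\pi$ is then the reproducing kernel, on functions of mean zero, for
$$Q(u)=\sum_{\nu\ge1}\sum_{|k|\le\nu}\frac{u_{\nu k}^2}{\hat r(\nu)},\qquad\text{and}\qquad(1-\varepsilon)Q\le J_m\le(1+\varepsilon)Q. \tag{4.1}$$

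We shall determine the order of $\varepsilon_{m,N}$. Below, $\kappa=3+2\sqrt2$, the positive constants $c,C$ depend only on $m$, and $N$ is large in the asymptotic estimates.

*Reduction to rational functions.* For integers $\nu\ge M\ge0$, let
$$Z_\nu(w)=w^MP_{\nu-M}^{(2M,0)}(1-2w).$$
By the standard properties of Jacobi polynomials [16, Chap. IV], for fixed $M$ these functions form a complete orthogonal system in $\mathcal L_2(0,1)$, and
$$\int_0^1Z_\nu^2\,dw=\frac1{2\nu+1},\qquad -(w(1-w)Z_\nu')'+\frac{M^2}wZ_\nu=\mu_\nu Z_\nu. \tag{4.2}$$
Rodrigues' formula and integration by parts give, in terms of rising factorials,
$$\int_0^1w^sZ_\nu\,dw=\frac{(M-s)_{\nu-M}}{(M+s+1)_{\nu-M+1}}\qquad(s>-1). \tag{4.3}$$

Let $\omega_j(t)=\prod_{i=0}^j(t-\mu_i)$, so that $\omega_j(\mu_\nu)=(\nu+j+1)!/(\nu-j-1)!$ for $\nu>j$. Taking $M=0$ in (4.3) and differentiating at $s=j$ recovers the known coefficients [3]
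$$\widehat{W^j\log W}(\nu)=\frac{(-1)^{j+1}j!^2}{\omega_j(\mu_\nu)}\qquad(\nu>j). \tag{4.4}$$

Let $\mathcal T_N$ be the real span of $1/\omega_0,\dots,1/\omega_N$, that is, the space of all $q/\omega_N$ with $\deg q\le N$. By (4.4), the tails $(\hat r(\nu))_{\nu>N}$ of members of $\mathcal E_N$ are exactly the sequences $(\xi(\mu_\nu))_{\nu>N}$ with $\xi\in\mathcal T_N$. The remaining coefficients $\hat r(1),\dots,\hat r(N)$ can be prescribed freely through $B$.

The relative error in the tail is $E(\mu_\nu)$, where $E=1-t^m\xi$. If this error is bounded, then
$$E/t\in\mathcal T_N,\qquad E(t)=1+O(t^{m-1})\quad(t\to0). \tag{4.5}$$
Conversely, (4.5) implies $(1-E)/t^m\in\mathcal T_N$. Therefore
$$\varepsilon_{m,N}=\inf\Big\{\sup_{\nu>N}|E(\mu_\nu)|:\ E\text{ satisfies (4.5)}\Big\}. \tag{4.6}$$

*An orthogonal basis.* From now on $M=N+1$. Give $\mathcal T_N$ the norm $\|f\|^2=\sum_{\nu\ge M}(2\nu+1)f(\mu_\nu)^2$. On polynomials of degree at most $N$, define a linear map $U$ by
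$$Uw^j=\frac{(N+j+1)!}{(N-j)!\,\omega_j(t)}.$$
By (4.3), $(Ug)(\mu_\nu)=\int_0^1gZ_\nu\,dw$. Parseval's identity shows that $U$ is an isometry onto $\mathcal T_N$, the polynomials carrying the norm of $\mathcal L_2(0,1)$.

Let $p_l(w)=P_l(1-2w)$ and $g_l=Up_l$. Then the functions $\sqrt{2l+1}\,g_l$, $0\le l\le N$, form an orthonormal basis of $\mathcal T_N$. Expanding $p_l$ in powers of $w$ gives
$$tg_l(t)=\sum_{j=0}^l\frac{e_{lj}b_j}{\pi_j(t)},\qquad e_{lj}=\frac{(l+j)!}{(l-j)!\,j!^2},\qquad b_j=\frac{(N+j+1)!}{(N-j)!\,j!\,(j+1)!}. \tag{4.7}$$
Write $\operatorname{Res}$ for the residue at $t=0$, and put $S_l=\operatorname{Res}g_l=\sum_je_{lj}b_j$. These sums are close relatives of Apéry's numbers for $\zeta(3)$ [1], which arise in a similar way from two Legendre polynomials in Beukers [5].

The ratio $b_{j+1}/b_j$ decreases and crosses $1$ at $j=N/\sqrt2+O(1)$. For $|j-N/\sqrt2|\le\sqrt N$ and $N-m\le l\le N$, Stirling's formula places both $b_j$ and $e_{lj}$ between $c\kappa^N/N$ and $C\kappa^N/N$. Hence $\max_jb_j\le C\kappa^N/N$, and
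$$S_l\ge cN^{-3/2}\kappa^{2N}\qquad(N-m\le l\le N). \tag{4.8}$$
For every $l$ we have $\sum_je_{lj}=P_l(3)\le C\kappa^l/\sqrt{l+1}$, by the Laplace–Heine formula [16, §8.21]. The norm of the functional $\operatorname{Res}$ on $\mathcal T_N$ therefore satisfies
$$\|\operatorname{Res}\|=\Big(\sum_{l=0}^N(2l+1)S_l^2\Big)^{1/2}\le CN^{-1}\kappa^{2N}. \tag{4.9}$$

*The lower bound.* Let $E$ satisfy (4.5). Put $f=E/t$ and $\varepsilon=\sup_{\nu\ge M}|E(\mu_\nu)|$. Since $\sum_{\nu\ge M}(2\nu+1)\mu_\nu^{-2}=M^{-2}$, we have $\|f\|\le\varepsilon/M$.

Choose a nonzero $f_*=q_*/\omega_N$ in $\mathcal T_N$ orthogonal to every $q/\omega_N$ with $\deg q<N$. Then $q_*$ has $N$ simple zeros $t_1,\dots,t_N>\mu_M$. Otherwise the product of the linear factors at its sign changes in $(\mu_M,\infty)$ would violate the orthogonality.

The same orthogonality shows that $f_*$ and the functions $f_*/(t-t_i)$ form an orthogonal basis of $\mathcal T_N$. Write
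$$f=f_*\Big(\tau_0+\sum_{i=1}^N\frac{\tau_i}{t-t_i}\Big).$$
Changing the signs of the $\tau_i$ preserves the norm. A suitable choice of signs gives
$$|\operatorname{Res}f_*|\Big(|\tau_0|+\sum_{i=1}^N\frac{|\tau_i|}{t_i}\Big)\le\|\operatorname{Res}\|\,\|f\|.$$
Consequently the function
$$\Psi(t)=(\operatorname{Res}f_*)\frac{f(t)}{f_*(t)}=\frac{E(t)\,\pi_N(t)}{\prod_i(1-t/t_i)}$$
is analytic and bounded by $2\|\operatorname{Res}\|\,\|f\|$ on the disc $|t|\le\mu_M/2$.

By (4.5), the coefficient of $t^{m-2}$ in $\Psi$ does not depend on $E$. Because $\sum_i1/t_i\le N/\mu_M\to0$, this coefficient tends to that of $t^{m-2}$ in $\pi_\infty$. The limit is nonzero, being up to sign an elementary symmetric function of the positive numbers $1/\mu_i$. Cauchy's estimate and (4.9) now give
$$c\le N^{-1}\kappa^{2N}\cdot\varepsilon N^{-1}\cdot N^{4-2m}.$$
In view of (4.6),
$$\varepsilon_{m,N}\ge cN^{2m-2}\kappa^{-2N}. \tag{4.10}$$

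*A pointwise estimate.* For the upper bound we use the rational functions
$$h_l=(t-\mu_l)g_l,\qquad V_l=l(h_l+h_{l-1}).$$
We claim that, for $\nu\ge M$ and $1\le l\le N$,
$$|V_l(\mu_\nu)|\le\frac{2\mu_\nu^{3/4}}{\prod_{i=0}^{l-1}\max(1,|y_i|)},\qquad\text{where}\quad y_i=1-\frac{2M^2}{\mu_\nu-\mu_i}. \tag{4.11}$$
The proof is a discrete form of Sonin's energy argument (compare [16, §7.31]).

Fix $\nu$. In this proof only, $g_l,h_l,V_l$ denote values at $t=\mu_\nu$. Extend them to $l\le\nu$ by setting $g_l=\int_0^1p_lZ_\nu\,dw$. Then $h_\nu=0$, and Bessel's inequality gives $\sum_l(2l+1)g_l^2\le1/(2\nu+1)$.

By (4.2) and Legendre's equation, $h_l=M^2\int_0^1p_lZ_\nu w^{-1}dw$. The three-term recurrence for $p_l$ therefore yields
$$(l+1)h_{l+1}+lh_{l-1}=(2l+1)(h_l-2M^2g_l)=(2l+1)y_lh_l\qquad(0\le l<\nu). \tag{4.12}$$
The $y_l$ decrease, and $-1<y_0<1$. Let $l_0$ be the last index below $\nu$ with $y_{l_0}\ge-1$.

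Put $H_{-1}=0$ and $H_l=(l+1)^2(h_{l+1}^2+h_l^2-2y_lh_{l+1}h_l)$. Write (4.12) as $(l+1)(h_{l+1}-y_lh_l)=l(y_lh_l-h_{l-1})$ and square it. This gives
$$\begin{aligned}H_l-H_{l-1}&=2l^2(y_{l-1}-y_l)h_lh_{l-1}+(2l+1)(1-y_l^2)h_l^2\\&=8M^2l^3g_lg_{l-1}+4M^2(2l+1)(\mu_\nu-\mu_l-M^2)g_l^2,\end{aligned}$$
where the first term is absent for $l=0$. Summing, and using $l^2\le\mu_\nu$, we get $H_l\le8M^2\mu_\nu/(2\nu+1)$. On the other hand, for $l\le l_0$,
$$H_l=(l+1)^2\Big[\frac{1-y_l}2(h_{l+1}+h_l)^2+\frac{1+y_l}2(h_{l+1}-h_l)^2\Big]\ge\frac{M^2}{\mu_\nu}V_{l+1}^2 .$$
Since $2\nu+1\ge2\mu_\nu^{1/2}$, this proves the bound (4.11) for $l\le l_0+1$.

For the remaining indices put $\eta_l=\pm(-1)^lh_l$, with the sign fixed so that $\eta_{\nu-1}\ge0$. Put $v_l=l(\eta_{l-1}-\eta_l)$, so that $|v_l|=|V_l|$. For $l_0<l<\nu$, the definition and (4.12) give
$$\eta_l=\eta_{l+1}+\frac{v_{l+1}}{l+1},\qquad v_l=v_{l+1}+(2l+1)(|y_l|-1)\eta_l .$$
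Start from $\eta_\nu=0$ and $v_\nu\ge0$. Downward induction shows that $\eta_l\ge v_{l+1}/(l+1)\ge0$ and $v_l\ge|y_l|v_{l+1}$. Together with the bound at $l_0+1$, this completes the proof of (4.11).

*The construction.* For $N>m$ put $l=N-m+1$ and
$$f_0(t)=\frac{V_l(t)}{\prod_{i=l}^N(1-t/\mu_i)},\qquad \varphi(t)=\frac{tf_0(t)}{\operatorname{Res}f_0},\qquad E=T\varphi, \tag{4.13}$$
where $T$ is the Taylor polynomial of $1/\varphi$ at $0$ of degree $m-2$. The residue is nonzero, and by (4.8)
$$|\operatorname{Res}f_0|=l(\mu_lS_l+\mu_{l-1}S_{l-1})\ge cN^{3/2}\kappa^{2N}. \tag{4.14}$$
The function $V_l$ is bounded at infinity, and its poles are simple and lie among $\mu_0,\dots,\mu_{l-1}$. The product in (4.13) has $m$ factors. Hence $E$ satisfies (4.5).

Define $r_{m,N}=\sum_{j=0}^NA_jW^j\log W+B(W)$, with $\deg B\le N$, by
$$\sum_{j=0}^N\frac{(-1)^{j+1}j!^2A_j}{\omega_j(t)}=\frac{1-E(t)}{t^m},\qquad \hat r_{m,N}(\nu)=\hat k_m(\nu)\quad(0\le\nu\le N). \tag{4.15}$$
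Its polynomials have rational coefficients, and $\varepsilon(r_{m,N})=\sup_{\nu\ge M}|E(\mu_\nu)|$.

On $|t|\le1$, any product of distinct factors $1-t/\mu_i$ has modulus at least $1/4$, because $\mu_i\ge2$ and $\sum_i1/\mu_i=1$. So (4.7) and the equality in (4.14) give $|\varphi|\le C$ there. Since $\varphi(0)=1$, the coefficients of $T$ are bounded independently of $N$. Thus $|T(\mu_\nu)|\le C\mu_\nu^{m-2}$.

Next we show that
$$|f_0(\mu_\nu)|\le C\mu_\nu^{3/4}(N^2/\mu_\nu)^m\qquad(\nu\ge M). \tag{4.16}$$
If $\mu_\nu\ge5M^2/4$, each factor of the product in (4.13) has modulus at least $\mu_\nu/(5M^2)$, and (4.11) gives (4.16).

If $\mu_\nu<5M^2/4$, each factor has modulus at least $\mu_{N+1}/\mu_N-1=2/N$. In this case $y_i\le-3$ whenever $\mu_i\ge3M^2/4$, which for large $N$ holds for at least $N/10$ indices $i<l$. So (4.11) gives $|f_0(\mu_\nu)|\le2\mu_\nu^{3/4}3^{-N/10}(N/2)^m$, and (4.16) follows again.

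Combining (4.14), (4.16) and the bound on $T$, we obtain
$$|E(\mu_\nu)|\le CN^{2m-3/2}\mu_\nu^{-1/4}\kappa^{-2N}\le CN^{2m-2}\kappa^{-2N}\qquad(\nu\ge M).$$
This matches (4.10). Since $\varepsilon_{m,N}$ is nonincreasing in $N$ and at most $1$, the finitely many small values of $N$ affect only the constants. We have proved:

**THEOREM 4.** *For each integer $m\ge2$ there are constants $0<c_m\le C_m<\infty$ such that, for all $N\ge1$,*
$$c_mN^{2m-2}(\sqrt2-1)^{4N}\le\varepsilon_{m,N}\le C_mN^{2m-2}(\sqrt2-1)^{4N}.$$
*For $N>m$, the kernel $r_{m,N}$ defined by* (4.13) *and* (4.15) *satisfies the upper bound.*

It remains to compare the splines themselves. Let $\varepsilon=\varepsilon(r)<1$. Let $u$ solve A) or B), and let $\tilde u$ solve the same problem with $Q$ in place of $J_m$. By the reproducing kernel argument of [19], $\tilde u$ is given by (1.1) with $R$ in place of $K$. Put $v=\tilde u-u$, and write $J_m(\cdot,\cdot)$ and $Q(\cdot,\cdot)$ for the bilinear forms.

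In problem B), subtracting the two Euler equations gives
$$\frac1n\sum_iv(P_i)w(P_i)+\lambda\big(Q(\tilde u,w)-J_m(u,w)\big)=0\qquad(w\in\mathcal H_m(S)).$$
The choices $w=1$ and $w=v$ show that $\sum_iv(P_i)=0$ and $Q(\tilde u,v)\le J_m(u,v)$. Both statements also hold in problem A), where $v(P_i)=0$ and both forms vanish. By the Cauchy–Schwarz inequality for the coefficients,
$$Q(v)\le J_m(u,v)-Q(u,v)\le\varepsilon(1-\varepsilon)^{-1/2}J_m(u)^{1/2}Q(v)^{1/2}.$$

Since $S$ is connected and $\sum_iv(P_i)=0$, the function $v$ has a zero $P'$. As $k_m(1)\le k_2(1)=1$, it follows that
$$|v(P)|^2=|v(P)-v(P')|^2\le4K(P,P)J_m(v)\le J_m(v)/\pi .$$
With (4.1), this gives our last result.

**THEOREM 5.** *Let $m\ge2$ be an integer, and let $r\in\mathcal E_N$ have $\varepsilon=\varepsilon(r)<1$. For any distinct sites, any data and any $\lambda\ge0$, the thin plate spline $u$ and the pseudo-spline $\tilde u$ with kernel $r/4\pi$ satisfy*
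$$\pi\max_S|\tilde u-u|^2\le J_m(\tilde u-u)\le\varepsilon^2\,\frac{1+\varepsilon}{1-\varepsilon}\,J_m(u).$$
*This applies to $r=r_{m,N}$ for all large $N$, with $\varepsilon\le C_mN^{2m-2}(\sqrt2-1)^{4N}$.*

Small degrees already give a large gain. For $m=N=2$, take
$$r=(0.985\,W+0.2475\,W^2)\log W+0.27375+0.82\,P_1(z)-0.096\,P_2(z),$$
where the decimals are exact. Direct integration gives $\hat r(0)=0$ and relative errors below $0.003$ at $\nu=1,2$. By (4.4), the relative error for $\nu\ge3$ is the value at $t=\mu_\nu$ of
$$E(t)=\frac{(3t-40)(t-60)}{200(t-2)(t-6)} .$$
Its modulus is at most $0.016$ at $t=12,20,30,42,56$, and is below $0.015$ for $t>60$. So this kernel has $\beta/\alpha<1.033$, compared with at least $9$ for the pseudo-spline of the same order in [19].
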